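\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,hmargin=1.15in,vmargin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{Exa}{Example}[section]
\newtheorem{as}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Tail Properties of Doubly Stochastic Learning Algorithms:\\
A Sharp Threshold at Step-Size $T^{-1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly stochastic learning algorithms draw a new sample and a new random feature at each of $T$ iterations. For the square loss, Lin and Rosasco bounded their expected excess risk by $O(T^{-2\zeta/(2\zeta+\gamma+1)}\ln T)$, where $\zeta$ and $\gamma$ are the regularity and capacity exponents, and asked for bounds in high probability. We determine how far this extension is possible for bounded features and outputs. If $2\zeta+\gamma>1/2$, the rate holds with confidence $1-\delta$, with $\ln(1/\delta)$ in place of $\ln T$. If $2\zeta+\gamma<1/2$, it holds for moments of order up to $q_*=1+2\zeta/(1-4\zeta-2\gamma)$, and every higher moment can grow faster than any power of $T$. The transition occurs at step-size $T^{-1/3}$, and it is already present for the Gaussian kernel with random Fourier features and standard normal inputs. We also find the best rate, for each moment, over all step-size sequences and regularization parameters. The proofs rest on pointwise estimates for the part of a random feature that later iterations fail to remove.
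\end{abstract}

\section{Introduction}
Nonparametric regression asks for a predictor of a real output $y$ from an input $x$, built from $T$ independent copies of the pair $(x,y)$. Online kernel methods do this by taking one gradient step per sample in a reproducing kernel Hilbert space (RKHS). Their error has been bounded in expectation \cite{YP} and in high probability \cite{TY,LSG,YS}.

These methods store every input. To avoid this, Dai et al.\ \cite{Dai} replaced the kernel, at each step, by an unbiased estimate made from a fresh random feature \cite{RR}. The resulting \emph{doubly stochastic} algorithm stores one coefficient and one random seed per step. Lin and Rosasco \cite{LR} analyzed it for the square loss. Their bounds are in expectation, and the first problem they leave open is to obtain bounds in high probability. The high-probability bound of \cite{Dai} does not settle this, because for the square loss it presupposes that the iterates are uniformly bounded.

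In this paper, we show that the answer depends on the step-size $\eta$ through the quantity $\eta^3T$, which plays no role in the analysis in expectation. First, we prove moment bounds of all orders, which give the desired high-probability result when $\eta^3T$ is polynomially small. Secondly, when $\eta^3T$ is polynomially large, we construct problems on which the excess risk has a power-law tail. The index of this tail is exactly the order at which our moment bounds stop. Thirdly, we show that the threshold is sharp for the Gaussian kernel with random Fourier features. Finally, we prove that no other choice of step-sizes or regularization parameter restores the rate, and we find the rate that can be attained instead.

The mechanism is as follows. Each step adds a multiple of a bounded feature to the iterate. Later steps reduce this perturbation in mean square, but in doing so they can enlarge it by a factor $\sqrt{\eta T}$ at some rare inputs. If such an input is then sampled, a new feature is added whose coefficient is $\eta\sqrt{\eta T}$ times the previous one. When $\eta^3T\gg1$, a few such events in succession produce a very large error.

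Section \ref{sec:setting} describes the setting, and Section \ref{sec:main} states and discusses the results. The proofs occupy Sections \ref{sec:dec} to \ref{sec:tuning} and the appendix.

\section{Learning Setting and the Algorithm}\label{sec:setting}
Let $X\subseteq\mR^d$ be closed and let $\rho$ be a Borel probability measure on $X\times\mR$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mE[y\,|\,x]$. The norm and inner product of $L^2(\rho_X)$ are written $\|\cdot\|_\rho$ and $\la\cdot,\cdot\ra$. The risk $\cE(f)=\int(f(x)-y)^2d\rho$ satisfies $\cE(f)=\cE(f_\rho)+\|f-f_\rho\|_\rho^2$.

Let $(V,\mu)$ be a probability space and let $(v,x)\mapsto\phi_v(x)$ be bounded and measurable. The associated kernel and integral operator are
\[
K(x,x')=\int\phi_v(x)\phi_v(x')\,d\mu(v),\qquad (Lf)(x)=\int K(x,x')f(x')\,d\rho_X(x').
\]
Thus $L=\mE_v[\phi_v\otimes\phi_v]$. Since $Lf$ is defined at every point, polynomials in $L$ act on bounded measurable functions as well as on $L^2(\rho_X)$. We call $(\rho,\mu,\phi)$ a \emph{problem}.

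\begin{Exa}[Gaussian problem]\label{ex:gauss}
Let $X=\mR$ and $\rho_X=N(0,1)$. Let $\phi_v(x)=\cos(\omega x+\theta)$, where $v=(\omega,\theta)$, $\omega\sim N(0,1)$, and $\theta$ is independent and uniform modulo $2\pi$. Then $K(x,x')=\frac12e^{-(x-x')^2/2}$. Let $y=f_\rho(x)+\xi$, where $f_\rho$ is any measurable function with $|f_\rho|\le1/2$, and $\xi$ is independent of $x$ and uniform on $\{-1/2,1/2\}$.
\end{Exa}

Given independent draws $(x_t,y_t)\sim\rho$ and $v_t\sim\mu$, the algorithm of \cite{Dai,LR} sets $f_1=0$ and
\begin{equation}\label{alg}
f_{t+1}=(1-\eta_t\lambda)f_t-\eta_t\,(f_t(x_t)-y_t)\,\phi_{v_t}(x_t)\,\phi_{v_t},\qquad t=1,\dots,T.
\end{equation}
A \emph{tuning} is a deterministic choice of $\lambda\ge0$ and $\eta_1,\dots,\eta_T\ge0$ with $\eta_t(1+\lambda)\le1$. It may depend on $T$. The \emph{fixed step-size $\eta$} is the tuning $\lambda=0$, $\eta_t=\eta$. We study the distribution of the excess risk
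\[
\RT=\|f_{T+1}-f_\rho\|_\rho^2 .
\]

\paragraph{Notation}
We write $[T]=\{1,\dots,T\}$, $(a)_+=\max(a,0)$, $1/0=\infty$, and $|Y|_p=(\mE|Y|^p)^{1/p}$ for a real random variable $Y$. The positive constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ may change from line to line and never depend on $T$.

\section{Tail Properties of Doubly Stochastic Learning Algorithms}\label{sec:main}
We list the assumptions, state the results, and then compare them with earlier work.

\subsection{Assumptions}
We use the assumptions of \cite{LR}, with the features normalized and the outputs bounded. Heavy tails therefore cannot be inherited from the outputs or the features.

\begin{as}\label{as1}
$|\phi_v(x)|\le1$ for all $v,x$, and $|y|\le1$ almost surely.
\end{as}
This is assumed throughout. It implies $\tr L\le1$, and we fix a version of $f_\rho$ with $|f_\rho|\le1$. The other two assumptions describe the regularity of the target and the capacity of the kernel.

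\begin{as}\label{as2}
For some $\zeta,R>0$, we have $f_\rho=L^\zeta g$ with $\|g\|_\rho\le R$.
\end{as}
\begin{as}\label{as3}
For some $\gamma\in[0,1]$ and $c_\gamma\ge1$, we have $\tr(L(L+uI)^{-1})\le c_\gamma u^{-\gamma}$ for all $u>0$.
\end{as}
We denote by $\cP(\zeta,\gamma)$ the class of problems that satisfy the three assumptions with $R=1$ and $c_\gamma=3$. The Gaussian problem satisfies Assumption \ref{as3} for every $\gamma>0$, because its eigenvalues decay geometrically (see the appendix).

\subsection{Main Results}
The first result bounds the moments of the excess risk.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as1}--\ref{as3}, there are $c,C>0$, depending only on $\zeta,R,c_\gamma$, with the following property. Run \eqref{alg} with a fixed step-size $\eta\in[1/T,1]$, and put $W=\eta^{1+\gamma}T^\gamma$. If $q\ge1$ satisfies
\begin{equation}\label{cond}
qW\le c\qquad\text{and}\qquad W\,(\eta^3T)^{q-1}\le(c/q^2)^q,
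\end{equation}
then
\[
|\RT|_q\le C\big((\eta T)^{-2\zeta}+qW\big).
\]
\end{thm}
For $q=1$ this is \cite[Theorem 3.1]{LR} without the logarithmic factor. To see what the second condition means for $q>1$, consider the fixed step-sizes
\begin{equation}\label{step}
\eta=\eta_0T^{-\alpha},\qquad \eta_0>0,\qquad \frac{\gamma}{1+\gamma}<\alpha<1.
\end{equation}
These are the exponents for which \cite{LR} proves $\mE\RT\to0$. Define
\begin{equation}\label{qstar}
q_*=1+\frac{\alpha(1+\gamma)-\gamma}{(1-3\alpha)_+}\in(1,\infty].
\end{equation}

\begin{corollary}\label{cor:upper}
Under Assumptions \ref{as1}--\ref{as3}, let $\eta$ be given by \eqref{step} and let $T$ be large enough.\\
a) If $\alpha>1/3$, there is $a>0$ such that for each $\delta\in[\exp(-T^a),1/e]$, with probability at least $1-\delta$,
\[
\RT\le C\Big(T^{-2\zeta(1-\alpha)}+T^{\gamma-\alpha(1+\gamma)}\ln\frac1\delta\Big),
\]
where $C$ does not depend on $\delta$.\\
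b) If $1\le q\le q_*$, $q<\infty$, and $\eta_0$ is small enough in terms of $q,\zeta,R,c_\gamma$, then
\[
|\RT|_q\lesssim T^{-2\zeta(1-\alpha)}+T^{\gamma-\alpha(1+\gamma)}.
\]
\end{corollary}

Neither the restriction $\alpha>1/3$ nor the restriction $q\le q_*$ can be relaxed to a wider range of exponents beyond these thresholds.

\begin{thm}\label{thm:tail}
Let $\zeta>0$ and let $\eta$ be given by \eqref{step} with $\alpha<1/3$. There is $c>0$ such that, for every large enough $T$, some problem in $\cP(\zeta,\gamma)$ with finite $X$ and $y=f_\rho(x)$ satisfies
\begin{equation}\label{tail}
\mP\Big(\RT\ge(c/m)^{2m}\,T^{-2\zeta(1-\alpha)}\,u_m\Big)\ge(c/m)^{5m}\,u_m^{-q_*},\qquad u_m=T^{(1-3\alpha)m},
\end{equation}
for all integers $1\le m\le T/2$. In particular, for each $q>q_*$ there is $a>0$ such that these problems have $\mE\RT^q\ge\exp(T^a)$ for large $T$.
\end{thm}

The exponent recommended in \cite[Corollary 3.2]{LR} is $\alpha=\frac{2\zeta+\gamma}{2\zeta+\gamma+1}$. Substituting it in the last two results gives the following dichotomy.

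\begin{corollary}\label{cor:dich}
Let $\alpha=\frac{2\zeta+\gamma}{2\zeta+\gamma+1}$ in \eqref{step}, and let $T$ be large enough.\\
a) If $2\zeta+\gamma>1/2$, then for every problem in $\cP(\zeta,\gamma)$ and $\delta$ as in Corollary \ref{cor:upper}, we have $\RT\lesssim T^{-\frac{2\zeta}{2\zeta+\gamma+1}}\ln(1/\delta)$ with probability at least $1-\delta$.\\
b) If $2\zeta+\gamma<1/2$, then $q_*=1+\frac{2\zeta}{1-4\zeta-2\gamma}$. For small enough $\eta_0$,
\[
\sup_{\cP(\zeta,\gamma)}|\RT|_q\ \begin{cases}\lesssim T^{-\frac{2\zeta}{2\zeta+\gamma+1}},& 1\le q\le q_*,\\[2pt] \ge\exp(T^{a})\ \text{ for some }a=a(q)>0,& q>q_*.\end{cases}
\]
\end{corollary}
For instance, with $\zeta=\gamma=1/10$ the mean of $\RT$ is $O(T^{-2/13})$, while its variance can grow faster than any power of $T$. In case b), Markov's inequality at order $q_*$ matches \eqref{tail} up to a constant for each fixed $m$, so $q_*$ is the exact tail index. On the boundary $2\zeta+\gamma=1/2$, Corollary \ref{cor:upper} b) covers every finite moment.

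The problems in Theorem \ref{thm:tail} depend on $T$. The next result shows the same transition on a fixed and standard problem.

\begin{thm}\label{thm:gauss}
Run \eqref{alg} on the Gaussian problem with the fixed step-size $\eta=\eta_0T^{-\alpha}$, where $0<\alpha<1/3$. There are $a,C>0$ such that for all large enough $T$,
\[
\mP(\RT\ge u)\ge u^{-C}\qquad\text{for all }u\in[T,\exp(T^a)].
\]
\end{thm}
This holds however smooth the target is, and even for $f_\rho=0$. In contrast, for $1/3<\alpha<1$ and any target satisfying Assumption \ref{as2}, the Gaussian problem obeys Corollary \ref{cor:upper} a).

One may hope to avoid these tails by decaying step-sizes or by regularization, which are the other variants in \cite{LR}. The last result gives the best that any tuning can do.

\begin{thm}\label{thm:tuning}
Let $\zeta>0$ and $\gamma\in[0,1]$.\\
a) For every $q\in[1,\infty)$, as $T\to\infty$,
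\[
\inf_{\rm tunings}\ \sup_{\cP(\zeta,\gamma)}|\RT|_q\asymp T^{-2\zeta\beta_q},\qquad
\beta_q=\min\Big\{\frac1{2\zeta+\gamma+1},\ \frac{2q-1}{3q-2+\gamma}\Big\}.
\]
b) Let $2\zeta+\gamma<1/2$. There is $c>0$ such that for every $T$ and every tuning, some problem in $\cP(\zeta,\gamma)$ satisfies
\[
\mP\big(\RT\ge c\,T^{-4\zeta/3}\big)\ge c\,T^{-4}.
\]
Conversely, for every $a>0$ and large $T$, there is a fixed step-size for which every problem in $\cP(\zeta,\gamma)$ has $\RT\lesssim(\ln T/T)^{4\zeta/3}$ with probability at least $1-T^{-a}$.
\end{thm}
When $2\zeta+\gamma<1/2$, we have $\frac{4\zeta}3<\frac{2\zeta}{2\zeta+\gamma+1}$. So the best rate at high confidence is then polynomially slower than the best rate in expectation.

\paragraph{Discussions}
The closest work is \cite{LR}, from which we take the error decomposition and the mean-square argument of Section \ref{sec:dec}. As explained there, the high-probability bound of \cite{Dai} leads to the rate $T^{-\zeta/(2\zeta+2)}\ln T$ for $\zeta\le1$, provided that $\|f_t\|_\infty\lesssim1$. Corollary \ref{cor:dich} a) with $\gamma=1$ doubles this exponent and needs no such proviso. The lower bound for $q=1$ in Theorem \ref{thm:tuning} is an elementary bias--variance computation, included to complete the formula. Methods that fix the features in advance and keep updating their coefficients can attain minimax rates \cite{RuR,CRR,Wang}. They are different algorithms, and our lower bounds do not concern them.

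That multiplicative noise can create power laws goes back to Kesten \cite{Kes}, and has been studied for stochastic gradient methods in \cite{HM,GSZ}. For a fixed stable linear recursion in finite dimension with bounded random matrices, Durmus et al.\ \cite{Dur} show that high moments may diverge, but that moments up to an order proportional to $1/\eta$ remain bounded. For contractive stochastic approximation with step-sizes $t^{-\alpha}$, $0<\alpha<1$, the tails found in \cite{AMZ} are lighter than any power law. Here the critical order stays bounded although $\eta\to0$ polynomially. The blow-up is caused by the random features. Indeed, the iterates $h_t$ that use the exact kernel satisfy the standard RKHS estimate $\|h_{t+1}\|_K^2\le\|h_t\|_K^2+\eta y_t^2$, so their excess risk never exceeds $(1+\sqrt{\eta T})^2=o(T)$.

Our lower bounds concern the last iterate of \eqref{alg}, and not modifications such as the geometric median of independent runs \cite{Min}. Theorem \ref{thm:gauss} is asymptotic, and we do not determine the exact tail index of the Gaussian problem.

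\section{Error Decomposition}\label{sec:dec}
This section collects the tools shared by all proofs. Let $r_t=f_t-f_\rho$, let $\mE_{t-1}$ denote expectation given the first $t-1$ steps, and put
\[
G_t=(f_t(x_t)-y_t)\phi_{v_t}(x_t)\phi_{v_t},\qquad M_t=Lr_t-G_t,\qquad \Pi_{k+1}^t=\prod_{i=k+1}^t\big(I-\eta_i(L+\lambda I)\big).
\]
Then $\mE_{t-1}M_t=0$, and \eqref{alg} reads $f_{t+1}=(I-\eta_t(L+\lambda I))f_t+\eta_tLf_\rho+\eta_tM_t$. Iterating, as in \cite[Proposition 4.1]{LR},
\begin{equation}\label{dec}
r_{t+1}=(g_{t+1}(L)-I)f_\rho+S_t,\qquad S_t=\sum_{k=1}^t\eta_k\Pi_{k+1}^tM_k,
\end{equation}
where, with $F_k(u)=1-\prod_{l<k}(1-\eta_lu)$,
\begin{equation}\label{gk}
g_k(\sigma)=\sigma\sum_{l<k}\eta_l\prod_{l<i<k}(1-\eta_i(\sigma+\lambda))=\frac{\sigma}{\sigma+\lambda}F_k(\sigma+\lambda).
\end{equation}
We have $0\le g_k\le1$ on $[0,1]$. Identity \eqref{dec} holds at every point of $X$. Since $v_k$ is independent of $f_k(x_k)-y_k$ and $|\phi_{v_k}(x_k)|\le1$,
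\begin{equation}\label{var}
\mE_{k-1}\|\Pi_{k+1}^tM_k\|_\rho^2\le\cE(f_k)\,\mE_v\|\Pi_{k+1}^t\phi_v\|_\rho^2=\cE(f_k)\tr\big(L(\Pi_{k+1}^t)^2\big).
\end{equation}

\begin{lemma}\label{lem:ms}
If $\sum_{k\le t}\eta_k^2\tr(L(\Pi_{k+1}^t)^2)\le3/4$ for all $t\in[T]$, then $\mE\RT\le4\cE(0)$.
\end{lemma}
\begin{proof}
By \eqref{dec} and \eqref{var}, the finite number $A^2=\max_{t\le T+1}\mE\|r_t\|_\rho^2$ satisfies $A^2\le\|f_\rho\|_\rho^2+\frac34(A^2+\cE(f_\rho))$.
\end{proof}

The next lemma is a form of the Paley--Zygmund inequality.
\begin{lemma}\label{lem:pz}
If $Y\ge0$ and $\mE[Y\,|\,\cA]\ge a>0$ for an event $\cA$, then $\mP(Y\ge a/2)\ge a^2\mP(\cA)^2/(4\mE Y^2)$.
\end{lemma}
\begin{proof}
We have $a\mP(\cA)/2\le\mE[Y\mathbf 1_{\cA}\mathbf 1_{\{Y\ge a/2\}}]\le(\mE Y^2\,\mP(Y\ge a/2))^{1/2}$.
\end{proof}

We also use two published inequalities. For martingale differences $d_k$ in a separable Hilbert space and $p\ge2$,
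\begin{align}
\Big|\,\big\|\textstyle\sum_kd_k\big\|\,\Big|_p&\le C_0\sqrt p\,\Big|\textstyle\sum_k\mE_{k-1}\|d_k\|^2\Big|_{p/2}^{1/2}+C_0\,p\,\Big(\textstyle\sum_k\mE\|d_k\|^p\Big)^{1/p},\label{ros}\\
\textstyle\sum_k\mE\|d_k\|^p&\le\mE\Big(\textstyle\sum_k\|d_k\|^2\Big)^{p/2}\le(p-1)^p\,\mE\big\|\textstyle\sum_kd_k\big\|^p,\label{burk}
\end{align}
where $C_0\ge1$ is absolute. The first follows from \cite[Theorem 4.1, (4.2)]{Pin}, and the second is Burkholder's square function inequality \cite{Bur}.

\section{Bounding the Moments}\label{sec:upper}
In this section and the next, the step-size is fixed and we write $P=I-\eta L$ and $\tau=\eta T\ge1$. Then \eqref{dec} becomes
\[
r_{t+1}=-P^tf_\rho+S_t,\qquad S_t=\eta\sum_{k\le t}P^{t-k}M_k.
\]
Higher moments of $M_k$ involve higher moments of $r_k(x_k)$, which $\|r_k\|_\rho$ does not control. We therefore need pointwise estimates.

\begin{lemma}\label{lem:point}
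For all $j\ge0$, $x\in X$ and $v\in V$,
\[
|P^j\phi_v(x)|\le1+\sqrt{\eta j},\qquad \mE_v|P^j\phi_v(x)|^2\le1.
\]
Under Assumption \ref{as2}, with $s=\max(1,\eta j)$ and $C=C(\zeta,R)$,
\[
|P^jf_\rho(x)|\le Cs^{(1/2-\zeta)_+},\qquad \|P^jf_\rho\|_\rho\le Cs^{-\zeta}.
\]
\end{lemma}
\begin{proof}
For bounded $f$, the Cauchy--Schwarz inequality gives $|Lf(x)|=|\mE_v\phi_v(x)\la\phi_v,f\ra|\le\|L^{1/2}f\|_\rho$. Since $I-P^j=\eta L\sum_{i<j}P^i$,
\[
|P^jf(x)|\le|f(x)|+\|\chi(L)f\|_\rho,\qquad \chi(\sigma)=\eta\sqrt\sigma\sum_{i<j}(1-\eta\sigma)^i\le\min(\sigma^{-1/2},\eta j\sigma^{1/2}).
\]
On $[0,1]$ we have $\chi(\sigma)\le\sqrt{\eta j}$ and $\chi(\sigma)\sigma^\zeta\le s^{(1/2-\zeta)_+}$. This gives the first and third bounds. The fourth follows from $\sigma^\zeta e^{-\eta j\sigma}\le Cs^{-\zeta}$.

For the second, let $\tilde L$ be the integral operator on $L^2(\mu)$ with kernel $\la\phi_v,\phi_{v'}\ra$. It satisfies $0\preceq\tilde L\preceq I$. By Fubini's theorem, $(L^i\phi_v)(x)=(\tilde L^i\phi_\cdot(x))(v)$ for all $i$. Hence $v\mapsto P^j\phi_v(x)$ is the image of $v\mapsto\phi_v(x)$ under the contraction $(I-\eta\tilde L)^j$.
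\end{proof}

\begin{lemma}\label{lem:V}
Under Assumption \ref{as3}, let $\cV(x)=\eta^2\sum_{0\le j<T}\mE_v|P^j\phi_v(x)|^2$ and $\bar W=2c_\gamma W$. Then $\cV\le\eta\tau$ and
\[
\int\cV\,d\rho_X=\eta^2\sum_{0\le j<T}\tr(LP^{2j})\le\bar W.
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:point}. An eigenvalue $\sigma$ contributes at most $\eta\min(1,\tau\sigma)\le2\eta\sigma/(\sigma+1/\tau)$ to the integral. Apply Assumption \ref{as3} with $u=1/\tau$, and note that $W=\eta\tau^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In this proof, constants $C$ depend only on $\zeta$ and $R$. Put
\[
p=2q,\qquad \Theta=\tau^{1/2-1/p},\qquad \Lambda=\big((\eta^2\tau)^{q-1}\bar W\big)^{1/p}.
\]
By \eqref{cond}, both $\sqrt{p\bar W}$ and $p\Lambda$ are at most $\epsilon=2\sqrt{2c_\gamma c}$. We take $c$ so small that $\epsilon\le1/(8C_0)$. We will bound together the two quantities
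\[
A=\max_{t\le T+1}\big|\,\|r_t\|_\rho\big|_p,\qquad U=\max_{t\le T}|f_t(x_t)-y_t|_p .
\]
They are finite, because each $f_t$ is bounded by a deterministic constant. Note that $|\cE(f_k)|_q\le(1+A)^2$ and $\eta\le\bar W$.

\emph{Step 1: the norm of $S_t$.} Let $d_k=\eta P^{t-k}M_k$. By \eqref{var}, Minkowski's inequality and Lemma \ref{lem:V},
\[
\Big|\sum_k\mE_{k-1}\|d_k\|_\rho^2\Big|_q\le(1+A)^2\bar W.
\]
Centering at most doubles a $p$-th moment norm, and $\|P^j\phi_v\|_\rho\le1$. Hence
\[
\sum_k\mE\|d_k\|_\rho^p\le(2\eta U)^p\sum_{j<T}\mE_v\|P^j\phi_v\|_\rho^2\le(2U)^p\eta^{p-2}\bar W=(2U\Lambda/\Theta)^p.
\]
By \eqref{ros},
\begin{equation}\label{s1}
\big|\,\|S_t\|_\rho\big|_p\le C_0\sqrt{p\bar W}(1+A)+2C_0\,p\Lambda\,U/\Theta .
\end{equation}

\emph{Step 2: the values of $S_t$.} Fix $x$ and argue in the same way for the real martingale differences $d_k(x)$, now using $|P^j\phi_v(x)|\le2\sqrt\tau$. This gives
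\[
\Big|\sum_k\mE_{k-1}d_k(x)^2\Big|_q\le(1+A)^2\cV(x),\qquad \sum_k\mE|d_k(x)|^p\le(4U)^p(\eta^2\tau)^{q-1}\cV(x).
\]
Apply \eqref{ros} and take the $L^p(\rho_X)$ norm in $x$. Since $\int\cV^qd\rho_X\le(\eta\tau)^{q-1}\bar W\le\Theta^p\bar W^q$,
\[
\Big(\int\mE|S_t(x)|^pd\rho_X(x)\Big)^{1/p}\le C_0\Theta\sqrt{p\bar W}(1+A)+4C_0\,p\Lambda\,U .
\]
The last term is at most $U/2$. Lemma \ref{lem:point} and the inequality $\int|f|^pd\rho_X\le\|f\|_\infty^{p-2}\|f\|_\rho^2$ give
\[
\|P^jf_\rho\|_{L^p(\rho_X)}\le C(1+\Theta\tau^{-\zeta}),\qquad 0\le j\le T.
\]
Finally, $x_t$ is independent of $r_t$, and $|f_\rho(x_t)-y_t|\le2$. Combining these facts,
\begin{equation}\label{s2}
U\le C\Big(1+\Theta\tau^{-\zeta}+\Theta\sqrt{p\bar W}(1+A)\Big).
\end{equation}

\emph{Step 3: combining the bounds.} Since $\eta\le\bar W$ and $p\bar W\le1$,
\[
p\Lambda/\Theta\le p\bar W^{1-1/p}=p^{1/p}(p\bar W)^{1-1/p}\le2\sqrt{p\bar W}.
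\]
Substituting \eqref{s2} into \eqref{s1} and using this bound together with $p\Lambda\le1$, we get
\[
\big|\,\|S_t\|_\rho\big|_p\le C_1\Big(\tau^{-\zeta}+\sqrt{p\bar W}(1+A)\Big),\qquad t\in[T],
\]
where $C_1=C_1(\zeta,R)$. Therefore $A\le1+C_1+C_1\epsilon(1+A)$. Decreasing $c$ so that $C_1\epsilon\le1/2$, we obtain $A\le C$. The last display with $t=T$ and the bound $\|P^Tf_\rho\|_\rho\le C\tau^{-\zeta}$ now give $|\RT|_q\le C(\tau^{-2\zeta}+p\bar W)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
For a), choose $a>0$ with $2a<\min\{3\alpha-1,\alpha(1+\gamma)-\gamma\}$, and let $q=\ln(1/\delta)\in[1,T^a]$. For large $T$, both $W$ and $\eta^3T$ are at most $c/q^2$, so \eqref{cond} holds. Markov's inequality gives $\mP(\RT>e|\RT|_q)\le\delta$.

For b), we have $W\to0$. If $\eta_0\le1$ and $q\le q_*$, then $W(\eta^3T)^{q-1}\le\eta_0$. So \eqref{cond} holds for small $\eta_0$ and large $T$.
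\end{proof}

\section{Constructing Heavy Tails}\label{sec:lower}
In both constructions we condition a few steps to use rare inputs and features, and follow the conditional mean of the iterate. We call these steps \emph{forced} and the others \emph{free}.

\subsection{Case 1: A Finite Problem}
Let $s\ge16$ and let $D$ be an integer with $1\le D\le\sqrt s/2$. We define a problem $\mathsf F(s,D)$. The input space consists of points $a_1,\dots,a_D$ of mass $1/s$ each, a cube $\{-1,1\}^D$ with total mass $1/4$ spread uniformly, and one further point carrying the remaining mass. Let $e_i=\sqrt s\,\mathbf 1_{\{a_i\}}$. Let $w_i$ be twice the $i$-th coordinate on the cube and zero elsewhere. These $2D$ functions are orthonormal.

A feature is indexed by $v=(j,\varepsilon)$, where $\varepsilon$ is uniform on $\{-1,1\}^D$ and independent of $j$. Each value $j\in[D]$ has probability $4/s$, and $j=0$ has probability $\nu=1-4D/s\in[1/2,1]$. Set
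\[
\phi_{(0,\varepsilon)}=\frac1{\sqrt s}\sum_{i=1}^D\varepsilon_i(e_i-w_i),\qquad
\phi_{(j,\varepsilon)}=\frac{w_j}2+\frac1{\sqrt s}\sum_{i=1}^D\varepsilon_ie_i\quad(j\in[D]).
\]
Finally, let $y=f_\rho(x)$ with $f_\rho=-bw_1$ and $b=(3s)^{-\zeta}/2$. We write $v_t=(j_t,\varepsilon_t)$.

\begin{lemma}\label{lem:F}
The operator $L$ vanishes on the orthogonal complement of the $e_i,w_i$, and acts on each pair $(e_i,w_i)$ by the matrix
\begin{equation}\label{block}
\frac1s\begin{pmatrix}1&-\nu\\-\nu&1+\nu\end{pmatrix}.
\end{equation}
Its nonzero eigenvalues lie in $[1/(3s),3/s]$, and $\tr L\le3D/s$. If $D\le s^\gamma$, then $\mathsf F(s,D)\in\cP(\zeta,\gamma)$.
\end{lemma}
\begin{proof}
Averaging over the signs,
\[
sL=\sum_i\big[\nu(e_i-w_i)\otimes(e_i-w_i)+w_i\otimes w_i+(1-\nu)e_i\otimes e_i\big],
\]
which is \eqref{block}. This matrix has trace at most $3/s$ and determinant at least $1/s^2$. The spectral claims and Assumption \ref{as2} follow. Assumption \ref{as1} holds because $2D/\sqrt s\le1$ and $2b\le1$. Lastly, $\tr(L(L+uI)^{-1})\le3D\min(1,1/(su))\le3D(su)^{-\gamma}\le3u^{-\gamma}$.
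\end{proof}
For $\gamma\le1/2$, the choice $D=\lceil s^\gamma/4\rceil$ satisfies both $D\le\sqrt s/2$ and $D\le s^\gamma$.

\begin{proof}[Proof of Theorem \ref{thm:tail}]
The conditions on $\alpha$ imply $\gamma<1/2$. Take $\mathsf F(s,D)$ with $s=16\tau$ and $D=\lceil s^\gamma/4\rceil$. By \eqref{step} and \eqref{qstar},
\begin{equation}\label{scales}
\eta^2s\asymp T^{1-3\alpha}\to\infty,\qquad \frac{TD}{s^2}\asymp T^{-(1-3\alpha)q_*}\to0,\qquad T\eta^2\tr L\lesssim\eta\tau^\gamma\to0.
\end{equation}
No constant below depends on $m$. As there is no output noise, $r_1=bw_1$ and $r_{t+1}=H_tr_t$, where the maps $H_tf=f-\eta f(x_t)\phi_{v_t}(x_t)\phi_{v_t}$ are independent and act on the span of the $e_i,w_i$.

\emph{Step 1: chains.} Let $n=\lfloor T/(2m)\rfloor\ge T/(4m)$ and $i_0=1$. A \emph{chain} $\iota$ is a choice of an integer time $t_l\in((2l-1)n,2ln]$ and an index $i_l\in[D]$ for each $l\in[m]$. Its event is
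\[
\cA_\iota=\big\{x_{t_l}=a_{i_{l-1}},\ \ j_{t_l}=i_l,\ \ \varepsilon_{t_l,i_{l-1}}=-1\ \text{ for all }l\in[m]\big\}.
\]
Each forced step has probability $2/s^2$ and is immediately preceded by at least $n$ free steps. Given $\cA_\iota$, the maps $H_t$ are still independent.

\emph{Step 2: the conditional mean.} A free step has mean $P$. By \eqref{block}, the matrix of $P$ in the basis $(e_i,w_i)_i$ is nonnegative. Its diagonal entries are at least $1-1/(8T)$, and $\la Pw_i,e_i\ra\ge1/(32T)$. Hence
\[
\la P^kw_i,w_i\ra\ge\frac78\quad(0\le k\le T),\qquad
\la P^kw_i,e_i\ra\ge\frac78\cdot\frac{k}{32T}\ge\frac1{160m}\quad(n\le k\le T).
\]
The mean of the $l$-th forced step maps $e_{i_{l-1}}$ to $(1-\eta)e_{i_{l-1}}+\frac12\eta\sqrt s\,w_{i_l}$ and fixes the other basis vectors. This matrix is nonnegative too. We may therefore keep only the paths through $w_{i_0},e_{i_0},w_{i_1},e_{i_1},\dots,w_{i_m}$ in the matrix product, and obtain
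\[
\mE\big[\|r_{T+1}\|_\rho\,\big|\,\cA_\iota\big]\ge\big\la\mE[r_{T+1}|\cA_\iota],w_{i_m}\big\ra\ge b_m:=\frac{7b}8\Big(\frac{\eta\sqrt s}{320m}\Big)^m .
\]

\emph{Step 3: the conditional second moment.} A free step satisfies $\mE\|H_tf\|_\rho^2\le(1+\eta^2\tr L)\|f\|_\rho^2$. A forced step satisfies $\|H_tf\|_\rho\le(1+\eta\sqrt s)\|f\|_\rho$, because $|f(a_i)|\le\sqrt s\|f\|_\rho$. By \eqref{scales}, for large $T$,
\[
\mE[\RT|\cA_\iota]\le2b^2(2\eta\sqrt s)^{2m}.
\]
Let $\mathcal B=\{\RT\ge b_m^2/4\}$. Lemma \ref{lem:pz}, applied under the conditional law with the sure event, gives $\mP(\mathcal B|\cA_\iota)\ge(c/m)^{2m}$ for every chain.

\emph{Step 4: summing over chains.} Let $Z=\sum_\iota\mathbf 1_{\cA_\iota}$ and $\pi_0=2nD/s^2$. Then $\mE Z=\pi_0^m$, and $\pi_0\le1$ by \eqref{scales}. Fix $\iota$ and consider a chain $\iota'$ whose event is compatible with $\cA_\iota$. For each $l$, either $(t'_l,i'_l)=(t_l,i_l)$, or $t_l'\ne t_l$. The second case allows at most $nD$ choices, each contributing a factor $2/s^2$ to $\mP(\cA_{\iota'}|\cA_\iota)$. Thus $\mE[Z|\cA_\iota]\le(1+\pi_0)^m\le2^m$, and so $\mE Z^2\le2^m\mE Z$. By Step 3 and the Cauchy--Schwarz inequality,
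\[
\mP(\mathcal B)\ge\frac{(\mE[Z\mathbf 1_{\mathcal B}])^2}{\mE Z^2}\ge(c/m)^{4m}\Big(\frac{\pi_0}2\Big)^m\ge(c/m)^{4m}\Big(\frac{TD}{4ms^2}\Big)^m .
\]
Together with \eqref{scales} and $b^2\asymp T^{-2\zeta(1-\alpha)}$, this proves \eqref{tail}. It follows that
\[
\mE\RT^q\ge T^{-2\zeta q}\Big((c/m)^{2q+5}\,T^{(1-3\alpha)(q-q_*)}\Big)^m.
\]
For $q>q_*$, take $m=\lceil T^a\rceil$ with $0<a(2q+5)<(1-3\alpha)(q-q_*)$. The bracket is then at least a positive power of $T$, which gives the last claim.
\end{proof}

\subsection{Case 2: The Gaussian Problem}
The next lemma says that the first bound of Lemma \ref{lem:point} is nearly attained by random Fourier features. Its proof is in the appendix.

\begin{lemma}\label{lem:gauss}
In the setting of Theorem \ref{thm:gauss}, for large $T$ there are an integer $j\ge1$ with $\eta j\le T^{2/3+o(1)}$, a number $\Gamma\ge T^{1/3-o(1)}$, and sets $X_*\subset X$, $V_*\subset V$ with $\rho_X(X_*)\mu(V_*)\ge T^{-8}$, such that
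\[
|P^j\phi_v(x)|\ge\Gamma,\qquad|\phi_v(x)|\ge1/3,\qquad\|\phi_v\|_\rho\ge1/2\qquad\text{for all }x\in X_*,\ v\in V_*.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\kappa=(1/3-\alpha)/2$ and $g=\eta\Gamma/6$, so that $g\ge T^\kappa$ for large $T$. For an integer $1\le m\le T^\kappa$, set
\[
t_l=T-(m-l)(j+1),\qquad l=0,\dots,m.
\]
These times are positive, since $j\le T^{1-2\kappa+o(1)}$. Let $\cA$ be the event that $(x_{t_l},v_{t_l})\in X_*\times V_*$ for all $l$. Then $\mP(\cA)\ge T^{-8(m+1)}$.

Fix such values of the forced inputs and features, and write $\varphi_l=\phi_{v_{t_l}}$. Let $\Delta_t$ be the conditional mean of $r_t$ when the output noise at time $t_0$ is $1/2$, minus its conditional mean when that noise is $-1/2$. Then $\Delta_{t_0+1}=c_0\varphi_0$ with $c_0=\eta\varphi_0(x_{t_0})$. Afterwards, a free step maps $\Delta$ to $P\Delta$, and the $l$-th forced step maps it to $\Delta-\eta\Delta(x_{t_l})\varphi_l(x_{t_l})\varphi_l$. Therefore
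\[
\Delta_{t_l+1}=\sum_{i=0}^lc_{l-i}P^{ij}\varphi_{l-i},\qquad
c_l=-\eta\,\varphi_l(x_{t_l})\sum_{i=1}^lc_{l-i}\,(P^{ij}\varphi_{l-i})(x_{t_l})\quad(l\ge1).
\]
We claim that $|c_l|\ge g|c_{l-1}|$ for all $l\in[m]$. By Lemma \ref{lem:point}, $|P^{ij}\phi_v|\le\sqrt i\,(1+\sqrt{\eta j})\le\sqrt i\,T^{o(1)}\Gamma$. If the claim holds for all smaller indices, then separating the term $i=1$ gives
\[
|c_l|\ge\frac{\eta\Gamma}3|c_{l-1}|\Big(1-T^{o(1)}\sum_{i\ge2}\sqrt i\,g^{1-i}\Big)\ge g|c_{l-1}|
\]
for $T$ large, uniformly in $l$ and $m$. This proves the claim. Since $P$ is a contraction and $|c_0|\ge\eta/3$,
\[
\|\Delta_{T+1}\|_\rho\ge|c_m|\Big(\frac12-\frac1{g-1}\Big)\ge\frac{\eta g^m}9 .
\]
The two noise values are equally likely, so by Jensen's inequality and the triangle inequality,
\[
\mE\big[\|r_{T+1}\|_\rho\,\big|\,\cA\big]\ge\eta g^m/18\ge2T^{\kappa m-1}.
\]
Choose $\gamma>0$ with $\gamma/(1+\gamma)<\alpha$. Lemmas \ref{lem:V} and \ref{lem:ms} give $\mE\RT\le4$ for large $T$. When $\kappa m\ge1$, Lemma \ref{lem:pz} yields
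\[
\mP\big(\RT\ge T^{2\kappa m-2}\big)\ge\tfrac14T^{-16(m+1)}.
\]
For $u\in[T,\exp(T^{\kappa/2})]$, take $m=\lceil2\ln u/(\kappa\ln T)\rceil$, which is at most $T^\kappa$ for large $T$. Then $T^{2\kappa m-2}\ge u$ and $m+1\le4\ln u/(\kappa\ln T)$. Hence $\mP(\RT\ge u)\ge u^{-65/\kappa}$.
\end{proof}

\section{Deriving Rates for Arbitrary Tunings}\label{sec:tuning}
This section proves Theorem \ref{thm:tuning}.

\subsection{Upper Bounds}
For a), use the fixed step-size with $\tau=\eta T=c_0T^{\beta_q}$, where $c_0\le1$ is a small constant. Then
\[
W=\tau^{1+\gamma}/T\le T^{-2\zeta\beta_q},\qquad W(\eta^3T)^{q-1}=\tau^{3q-2+\gamma}\,T^{1-2q}\le c_0,
\]
and Theorem \ref{thm:upper} applies.

For b), let $q=a\ln T$ and choose $\eta$ so that $\eta^3T=c/q^2$, with $c$ as in Theorem \ref{thm:upper}. Then $W\le T^{-(1-2\gamma)/3}$, so \eqref{cond} holds for large $T$. We have $qW=o(T^{-4\zeta/3})$ because $1-2\gamma>4\zeta$, and $(\eta T)^{-2\zeta}\asymp(\ln T/T)^{4\zeta/3}$. Markov's inequality finishes the proof.

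\subsection{Lower Bounds}
Fix a tuning. No constant below depends on it. Put
\[
\tau=\sum_{t=1}^T\eta_t,\qquad h=\min\{\tau,1/(4\lambda)\},\qquad s=16\max(h,1)\le16T.
\]
All problems used below have $\|L\|\le3/s$. For $\sigma\in[0,1]$,
\begin{equation}\label{mass}
\sum_{l<k}\eta_l\prod_{l<i<k}(1-\eta_i(\sigma+\lambda))\le\min(\tau,1/\lambda)\le s/4.
\end{equation}
So $g_k\le3/4$ on the spectrum of $L$, and \eqref{dec} gives
\begin{equation}\label{bias}
\|\mE r_{T+1}\|_\rho\ge\|f_\rho\|_\rho/4.
\end{equation}

Suppose that $h\ge4$. Let $J$ be the longest final segment of $[T]$ with $h_J=\sum_{k\in J}\eta_k\le h$, so that $h_J>h-1$. For $k\in J$, let $\tau_k=\sum_{l\in J,\,l<k}\eta_l$. Since $h(3/s+\lambda)\le7/16$ and $\eta_k\le1$,
\begin{equation}\label{window}
\Pi_{k+1}^T\succeq I/2\quad(k\in J),\qquad \sum_{k\in J}\eta_k\tau_k\ge\frac{h_J^2-h_J}2\gtrsim s^2.
\end{equation}
With $p=2q$, it follows from \eqref{dec}, \eqref{burk} and $\mE\|S_T\|_\rho^p\le2^p\mE\RT^q$ that
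\begin{equation}\label{jumps}
\mE\RT^q\gtrsim\sum_{k\in J}\eta_k^p\,\mE\|M_k\|_\rho^p .
\end{equation}

\begin{lemma}\label{lem:spike}
If $h\ge4$, then on $\mathsf F(s,D)$ we have $\mE r_k(a_1)\ge b\tau_k/(8\sqrt s)$ for all $k\in J$.
\end{lemma}
\begin{proof}
We have $\mE r_k(a_1)=-b\sqrt s\,\la g_k(L)w_1,e_1\ra$. On the block \eqref{block}, the polynomial $g_k$ may be replaced by its linear interpolant at the two eigenvalues. By the mean value theorem, $\la g_k(L)w_1,e_1\ra=-(\nu/s)g_k'(\sigma)$ for some $\sigma\in(0,3/s]$. It remains to show that $g_k'(\sigma)\ge\tau_k/4$. With $u=\sigma+\lambda\le7/(16h)$, formula \eqref{gk} gives
\[
g_k'(\sigma)=\frac\lambda u\cdot\frac{F_k(u)}u+\frac\sigma u\,F_k'(u).
\]
Here $F_k'(u)\ge0$ and $F_k(u)\ge1-e^{-u\tau_k}\ge u\tau_k/2$. If $h=1/(4\lambda)$, then $\lambda/u\ge4/7$ and the first term suffices. Otherwise $h=\tau$ and $J=[T]$. Then $F_k'(u)\ge\tau_k(1-u\tau)\ge\tau_k/2$, and so $g_k'(\sigma)\ge\tau_k/2$.
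\end{proof}

\begin{proof}[Proof of the lower bound in a)]
If $h<4$, then $s\le64$, and \eqref{bias} on $\mathsf F(s,1)$ gives $\mE\RT\gtrsim1$. So assume $h\ge4$.

For the first exponent, let $x$ be uniform on $\{-1,1\}^D$ with $D=\lfloor s^\gamma\rfloor$. Let the feature equal each coordinate function with probability $1/s$, and be zero otherwise. Let $f_\rho$ be $s^{-\zeta}/2$ times the first coordinate, and add independent symmetric noise $\pm1/2$ to the output. Then $L$ is $1/s$ times a projection of rank $D$, and the problem is in $\cP(\zeta,\gamma)$. The variance due to the output noise alone gives $\mE\|M_k\|_\rho^2\ge D/(4s)$. By \eqref{bias}, \eqref{jumps} with $q=1$, and $\sum_{k\in J}\eta_k^2\ge h_J^2/T$,
\[
|\RT|_q\ge\mE\RT\gtrsim s^{-2\zeta}+s^{1+\gamma}/T\ge T^{-\frac{2\zeta}{2\zeta+\gamma+1}}.
\]

The number $\frac{3q-2+\gamma}{2q-1}$ lies between $1+\gamma$ and $3/2$. So the second exponent is the smaller one only if $2\zeta+\gamma<1/2$, which we now assume. Use $\mathsf F(s,D)$ with $D=\lceil s^\gamma/4\rceil$. The event $\{x_k=a_1,\ j_k\ne0\}$ has probability $4D/s^2$. On it,
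\[
\la M_k,w_{j_k}\ra=\la Lr_k,w_{j_k}\ra-\varepsilon_{k,1}\,r_k(a_1)/2 .
\]
Averaging over the sign, and using Jensen's inequality and Lemma \ref{lem:spike},
\[
\mE\|M_k\|_\rho^p\ge\frac{4D}{s^2}\,\mE\Big|\frac{r_k(a_1)}2\Big|^p\gtrsim s^{\gamma-2}\Big(\frac{b\tau_k}{\sqrt s}\Big)^p .
\]
By H\"older's inequality and \eqref{window}, $\sum_{k\in J}(\eta_k\tau_k)^p\gtrsim T^{1-p}s^{2p}$. Now \eqref{bias} and \eqref{jumps} give
\[
\mE\RT^q\gtrsim s^{-2q\zeta}+s^{3q-2+\gamma-2q\zeta}\,T^{1-2q}.
\]
The first term decreases in $s$, and the second increases because $\zeta<1/4$. They are equal at $s=T^{(2q-1)/(3q-2+\gamma)}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in b)]
Use $\mathsf F(s,1)$. Since $\tr L\le3/s$, \eqref{mass} and Lemma \ref{lem:ms} give $\mE\RT\le4b^2$. If $s\le64T^{2/3}$, then $b^2\gtrsim T^{-4\zeta/3}$, and \eqref{bias} with Lemma \ref{lem:pz} gives $\mP(\RT\ge b^2/64)\ge1/256$.

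Otherwise $h>4$, and by \eqref{window} some $k\in J$ has $\eta_k\tau_k\gtrsim s^2/T$. Let $\cA=\{x_k=a_1,\ j_k=1\}$, so that $\mP(\cA)=4/s^2\gtrsim T^{-2}$. Given $\cA$, the conditional means of $r_{T+1}$ for the two values of $\varepsilon_{k,1}$ differ by $\eta_k\,\mE[r_k(a_1)]\,\Pi_{k+1}^Tw_1$. By Lemma \ref{lem:spike} and \eqref{window},
\[
\mE\big[\|r_{T+1}\|_\rho\,\big|\,\cA\big]\gtrsim b\,s^{3/2}/T\gtrsim\max\big(b,\,T^{-2\zeta/3}\big),
\]
where the last step uses $s\ge T^{2/3}$ and $b\asymp s^{-\zeta}$. Lemma \ref{lem:pz} completes the proof.
\end{proof}

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $B=(3-\sqrt5)/2$, and let $h_n$ be the Hermite polynomials orthonormal for $N(0,1)$. The eigenvalues of $L$ and an orthonormal basis of eigenfunctions are \cite[Section 4.3.1]{RW}
\[
\sigma_n=\tfrac12(1-B)B^n,\qquad\psi_n(x)=5^{1/8}e^{-(\sqrt5-1)x^2/4}\,h_n(5^{1/4}x),\qquad n\ge0.
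\]

\emph{Step 1: a large eigenfunction value.} Put $p_n(x)=2\sigma_n\psi_n(x)^2$. Mehler's formula $\sum_nw^nh_n(y)^2=(1-w^2)^{-1/2}\exp(y^2w/(1+w))$, valid for $|w|<1$, gives
\[
\sum_nz^np_n(x)=\sqrt{\frac{1-B^2}{1-B^2z^2}}\ \exp\Big\{\sqrt5\,x^2\Big(\frac{Bz}{1+Bz}-\frac B{1+B}\Big)\Big\},\qquad|z|<1/B.
\]
So $(p_n(x))_n$ is a probability distribution. Differentiating the logarithm at $z=1$ and using $(1+B)^2=5B$, we see that it has mean $x^2/\sqrt5+O(1)$ and variance $O(1+x^2)$.

Define $N$ by $B^{-N}=T^{2/3}$, and let $x_*=(\sqrt5N)^{1/2}$. Then $x_*^2\le1.6\ln T$. By Chebyshev's inequality, there is an index $n=N+O(\sqrt N)$ with $p_n(x_*)\gtrsim N^{-1/2}$. For this index, $\sigma_n=T^{-2/3+o(1)}$.

\emph{Step 2: expanding a feature.} On complex $L^2(\rho_X)$, let $(\mathcal Ff)(\omega)=\int e^{\mathrm i\omega x}f(x)d\rho_X(x)$. Then $\mathcal F^*\mathcal F=\mathcal F\mathcal F^*=2L$, so $\mathcal F$ commutes with $L$. The eigenvalues of $L$ are simple. Hence $\mathcal F\psi_i=e^{\mathrm i\theta_i}\sqrt{2\sigma_i}\,\psi_i$ for some real $\theta_i$, and this holds everywhere by continuity. Thus
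\[
\la\phi_{(\omega,\theta)},\psi_i\ra=\cos(\theta+\theta_i)\sqrt{2\sigma_i}\,\psi_i(\omega).
\]
Choose $\theta_*$ with $|\cos(\theta_*+\theta_n)|\ge1/2$ and $|\cos(x_*^2+\theta_*)|\ge1/2$. This is possible because each condition holds on two thirds of the circle. Let $v_*=(x_*,\theta_*)$. If $Q$ is a polynomial with $Q(1)=0$, then $Q(P)$ contains a factor $L$, which maps $L^2(\rho_X)$ boundedly into the bounded continuous functions. So the eigenfunction expansion converges pointwise, and
\[
(Q(P)\phi_{v_*})(x_*)=\sum_iQ(1-\eta\sigma_i)\cos(\theta_*+\theta_i)\,(2\sigma_i)^{-1/2}\,p_i(x_*).
\]

\emph{Step 3: isolating the term $i=n$.} Take
\[
Q(z)=\big(4z^k(1-z^k)\big)^\ell,\qquad k=\lceil\ln2/(\eta\sigma_n)\rceil,\qquad\ell=\lceil\sqrt N\rceil.
\]
Let $z_i=(1-\eta\sigma_i)^k$ and $b_i=4z_i(1-z_i)$. The sequence $z_i$ is increasing. As $T\to\infty$,
\[
z_{n-1}\to2^{-1/B}<1/4,\qquad z_n\to1/2,\qquad z_{n+1}\to2^{-B}>3/4.
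\]
So for large $T$ we have $b_n\ge0.9$, and $b_i\le3/4$ for all $i\ne n$. Also $b_i\le\sqrt{b_i}\le2\sqrt{k\eta\sigma_i}\le2\sqrt{\sigma_i/\sigma_n}$. Since $\sum_ip_i(x_*)=1$,
\[
|(Q(P)\phi_{v_*})(x_*)|\ge(2\sigma_n)^{-1/2}\Big(\tfrac12(0.9)^\ell p_n(x_*)-2(3/4)^{\ell-1}\Big)\ge T^{1/3-o(1)}.
\]
The polynomial $Q$ has no constant term, and the absolute values of its coefficients sum to $8^\ell=T^{o(1)}$. Hence $|P^j\phi_{v_*}(x_*)|\ge T^{1/3-o(1)}$ for some $1\le j\le2k\ell$. This $j$ satisfies $\eta j\le T^{2/3+o(1)}$. Let $\Gamma=|P^j\phi_{v_*}(x_*)|/2$.

\emph{Step 4: passing to a neighbourhood.} Let $X_*$ and $V_*$ consist of the points within $T^{-2}$ of $x_*$ and $v_*$ in each coordinate. Then $\rho_X(X_*)\mu(V_*)\gtrsim T^{-6}e^{-x_*^2}\ge T^{-7.6}$. We have
\[
P^j\phi_v(x)=\phi_v(x)-\eta\sum_{i<j}\la K(x,\cdot),P^i\phi_v\ra.
\]
The maps $x\mapsto K(x,\cdot)$ and $v\mapsto\phi_v$ take values in the unit ball of $L^2(\rho_X)$ and are $1$-Lipschitz in each coordinate. Therefore $\phi_v(x)$ and $P^j\phi_v(x)$ vary by $O((x_*+\eta j)T^{-2})=o(1)$ on $X_*\times V_*$, which gives the first two bounds of the lemma. Finally, $\|\phi_v\|_\rho^2\ge(1-e^{-2\omega^2})/2\ge1/4$ on $V_*$.
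\end{proof}

\end{document}
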